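# LOCAL BANDWIDTH CHOICE FOR KERNEL REGRESSION WHEN THE ERROR LAW IS ROUGH AND UNKNOWN

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The asymptotically optimal local bandwidth for a kernel of order $p$ is estimated from equally spaced data. The errors are independent, with a common unknown law having four moments. The regression function has known Hölder smoothness $\beta=p+\gamma$ and a nonzero $p$th derivative at the point of interest. Error laws are classified by two numbers $a$ and $d\in[0,1]$: a shift by $u$ produces a squared Hellinger distance of order $u^a$, and about $u^{-d}$ intervals suffice to reveal that distance. For $0<\gamma\le1$ and $1\le a<2$ the minimax relative error is shown to be $n^{-\gamma\rho}$, where

$$\rho=\min\Big\{\frac1{a\beta+1},\ \frac{2+d}{(a+d)(2\beta+1)}\Big\}.$$

This holds without a logarithmic factor if $d<1/\beta$, and up to one otherwise. Thus ignorance of the error law leaves the exponent unchanged if and only if $d\le1/\beta$. The rates are all faster than the classical $n^{-\gamma/(2\beta+1)}$. They are attained by one selector that uses neither $a$ nor $d$. At the cost of an arbitrarily slowly growing factor, this selector is asymptotically normal after studentization. It requires an exhaustive search and is not proposed as a practical algorithm.

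KEY WORDS: adaptation; Hellinger distance; local bandwidth selection; minimax rate; nonregular errors.

## 1. INTRODUCTION

The amount of smoothing that suits a regression curve changes from point to point, and much work has gone into estimating it from the data. The accuracy of such estimates is usually described in terms of the smoothness of the curve alone. In this paper we determine how it depends on the distribution of the errors, when that distribution is unknown and need not have any particular shape.

Suppose that

$$Y_i=m(i/n)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the $\epsilon_i$ are independent with common law $F$, mean zero and variance $\sigma^2>0$. Fix $t\in(0,1)$ and a kernel $K$ of order $p\ge2$, and put $Q=\int K^2$ and $k_p=\int z^pK(z)\,dz$. If $\theta=m^{(p)}(t)\neq0$, the asymptotic mean squared error of the Priestley–Chao estimator of $m(t)$ is minimized by

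$$h_t^*=\Big[\frac{\sigma^2Q}{2pn(k_p\theta/p!)^2}\Big]^{1/(2p+1)}. \tag{1.2}$$

Eubank and Schucany (1990) estimated $h_t^*$ by fitting curves to estimated variances and squared biases. Let $m^{(p)}$ be Lipschitz of order $\gamma\in(0,1)$ and write $\beta=p+\gamma$. They proved that the relative error is asymptotically normal at the rate $n^{-(1-(2p+1)\alpha)/2}$, for a tuning exponent $\alpha>1/(2\beta+1)$. Their rates therefore approach, but do not reach, $n^{-\gamma/(2\beta+1)}$. With normal errors this is the optimal rate for estimating $\theta$ (Stone, 1980). Later work on local selectors includes Hall (1993), Schucany (1995), Fan, Hall, Martin and Patil (1996) and, for optimal relative rates in density estimation, Hazelton (1999).

There are also several methods that exploit the error law. Young, Shah and Samworth (2026) use an estimated score to improve the constant at the classical rate. Hall and Van Keilegom (2009) and Jirak, Meister and Reiss (2014) obtain faster rates when the errors are concentrated at an endpoint of their support. Their bandwidths are of order $n^{-1/(a\beta+1)}$, where $a$ measures the sharpness of the endpoint, and the second paper adapts to $a$ and $\beta$. Baraud, Birgé and Sart (2017) treat unknown error densities under a global Hellinger loss.

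The closest work in spirit is that of Compton and Valiant (2025) on location estimation; see also Compton and Schramm (2026) for linear regression. Compton and Valiant nearly attain the two-point testing bound for centered mixtures of symmetric log-concave laws, by finding intervals that reveal the Hellinger distance. They also show that this is impossible over all symmetric unimodal laws. To our knowledge, none of this work locates the boundary of adaptation in model (1.1), or gives the optimal rate beyond it.

Our approach is suggested by a heuristic count. Suppose a shift by $u$ produces a squared Hellinger distance of order $u^a$, and that $u^{-d}$ intervals are needed to see it. If $F$ is known, a block of $u^{-a}$ observations locates the curve, up to a common constant, to within $u$. There are $nu^a$ blocks, and these can be used to learn about $nu^a$ intervals. So the finest usable scale is $u=n^{-1/(a+d)}$. If $d<1/\beta$, the roughness of $m$ limits the block length before this scale is reached. If $d>1/\beta$, one should stop at this scale and average over blocks. We show that this produces the exponent in the Summary, and that no selector improves on it in the range stated there.

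Section 2 defines the selector. Section 3 contains the upper and lower bounds and their proofs. Particular error laws are examined in Section 4, and Section 5 lists what remains open.

## 2. ADAPTIVE BANDWIDTHS

In this section we construct an estimator of $\theta$ and insert it in (1.2). It depends on $\gamma>0$ and on an integer $\lambda$ with $1\le\lambda\le\log n$.

Let $\ell\ge p$ be the largest integer strictly below $\beta$. For $g$ on $[0,1]$, write $\|g\|$ for the supremum norm and

$$|g|_\beta=\sup_{x\ne y}\frac{|g^{(\ell)}(x)-g^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.$$

By the usual interpolation inequality there is a $\kappa=\kappa(\beta)$ such that

$$\|g'\|\le\kappa\|g\|\quad\text{whenever }|g|_\beta\le\|g\|. \tag{2.1}$$

The first ingredient is a family of statistics that summarize a block of $N$ observations, where $\log n\le N\le n/\log^3n$. Put $b=N/n$ and $\mathbf g=(g(1/N),\dots,g(N/N))$. With $\Lambda(z)=1/(1+e^{-z})$, a *score* of size $J+1$ is a function

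$$\psi(z)=c_0+\sum_{j=1}^Jc_j\Lambda(\nu(z-z_j)).$$

A *check* consists of a score $\psi$, a run $B$ of consecutive indices in $\{1,\dots,N\}$ and a nonnegative price. A vector $y\in\mathbb R^N$ fails the check if $\sum_{i\in B}\psi(y_i)>0$. A *list* is a collection of checks whose sizes total at most

$$W_N=\lfloor n/(N\log^3n)\rfloor .$$

In a list, all the $c_j$, $z_j$, $\nu$ and prices must lie in $\mathcal G=\{i/G:|i|\le G^2\}$, where $G=\lceil\exp(\log^2n)\rceil$.

Given a list, set $\pi(y)=\infty$ if $\max_j|y_1+\dots+y_j|>N^{3/4}$. Otherwise let $\pi(y)$ be the largest price of a check that $y$ fails, or zero if there is none. Define

$$S(y)=\inf\{g(0)+|g|_\beta+\pi(y-\mathbf g):\ |g|_\beta<\infty\}. \tag{2.2}$$

This is a version of the Lipschitz extension formula of McShane (1934). Our *rules* are the statistics (2.2) and one further statistic $S_0(y)$, the value at zero of the least squares polynomial of degree $\ell$ through the points $(i/N,y_i)$.

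Next we replace the data by block summaries, as Brown, Cai and Zhou (2008) do with medians. For a pair $(N,S)$ let $i_0=\lfloor nt\rfloor$, $x_j=(i_0+jN)/n$ and

$$Z_j=S(Y_{i_0+jN+1},\dots,Y_{i_0+(j+1)N}).$$

The blocks with $j<0$ are used to judge the pair. Form $M=\lfloor i_0/((\ell+2)N)\rfloor$ disjoint groups of $\ell+2$ consecutive such $Z_j$, and let $R_1,\dots,R_M$ be their differences of order $\ell+1$. Let $\hat s$ be the $\lceil M/2\rceil$th smallest of the $|R_j|$. Let $k$ be the largest integer with $\lambda k^{\beta+1/2}b^\beta\le\hat s$, and put $\bar b=kb$. If $k\ge1$, then

$$\lambda\sqrt k\,\bar b^\beta\le\hat s\le2^{\beta+1/2}\lambda\sqrt k\,\bar b^\beta. \tag{2.3}$$

Call the pair *admissible* if $k\ge\lambda$ and $n^{-1/(2\gamma)}\le\bar b\le(1-t)/(2\ell)$. We select the admissible pair with the smallest $\bar b$, breaking ties in a fixed order. If there is none, the estimators below are defined arbitrarily.

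The blocks with $j\ge0$ are used to estimate $\theta$. For $0\le i<k$ let

$$T_i=\sum_{r=0}^{\ell-1}w_{ir}\{Z_{i+(2r+1)k}-Z_{i+2rk}\}.$$

The weights are chosen so that $T_i=q^{(p)}(t)$ whenever $Z_j=q(x_j)$ for a polynomial $q$ of degree at most $\ell$. They exist and are unique, since the $\ell$ differences determine $q$ up to a constant. The vector $(\bar b^pw_{ir})_r$ is a continuous, nonvanishing function of $(t-x_i)/\bar b\in[-1,1]$. Hence $\bar b^p\max_r|w_{ir}|$ lies between two positive constants.

With $\chi=\tanh$ and $\hat\tau=\hat s\bar b^{-p}$, define the M-estimator $\hat\theta$ by

$$\sum_{i<k}\chi(\hat X_i)=0,\qquad \hat X_i=(T_i-\hat\theta)/\hat\tau .$$

Finally, take the variance estimator of Gasser, Sroka and Jennen-Steinmetz (1986),

$$\hat\sigma^2=\frac1{6(n-2)}\sum_{i=2}^{n-1}(Y_{i-1}-2Y_i+Y_{i+1})^2 .$$

Our selector $\hat h_t$ is (1.2) with $\hat\theta$ and $\hat\sigma^2$ in place of $\theta$ and $\sigma^2$. Its relative standard error is estimated by

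$$\hat e=\frac{2\hat\tau}{(2p+1)|\hat\theta|}\,\frac{\{\sum\chi^2(\hat X_i)\}^{1/2}}{\sum\chi'(\hat X_i)} .$$

## 3. ASYMPTOTIC PROPERTIES

In this section we state and prove the main results. For $L\ge2$ let

$$\mathcal M=\{m:\ \|m\|\le L,\ |m|_\beta\le L,\ |m^{(p)}(t)|\ge1/L\}.$$

Write $\mathcal H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. Recall that $\mathcal H^2$ is convex and is subadditive over products, and that $\mathcal H$ bounds the total variation distance. Let $F_u$ be the law of $\epsilon_1+u$ and put $H(u)=\mathcal H^2(F,F_u)$.

For $0<a<2$, $0\le d\le1$ and $A\ge1$, let $\mathcal F=\mathcal F(a,d,A)$ consist of the mean-zero laws with $\sigma^2\ge1/A$ and $E\epsilon_1^4\le A$ that satisfy two conditions. First,

$$H(u)\le A|u|^a\quad\text{for all }u. \tag{3.1}$$

Second, for each $0<u\le1/A$ there is a partition of the line into at most $Au^{-d}$ intervals $I$ with

$$\sum_I\big\{\sqrt{F(I)}-\sqrt{F_u(I)}\big\}^2\ge u^a/A. \tag{3.2}$$

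No symmetry or unimodality is required. For compactly supported laws with $H(u)\asymp u^a$, condition (3.2) is automatic when $d=1$ and $A$ is large (Section 4). Define

$$\rho_1=\frac1{a\beta+1},\qquad\rho_2=\frac{2+d}{(a+d)(2\beta+1)},\qquad\rho=\min(\rho_1,\rho_2),$$

$$r_n=\max\{n^{-\gamma\rho_1},\ (n/\log^5n)^{-\gamma\rho_2}\}.$$

Cross-multiplication shows that $\rho_1-\rho_2$ has the sign of $d\beta-1$.

**Theorem 1.** *Assume that $\gamma\rho<1/2$. There are positive constants $c$ and $C$, not depending on $\lambda$, for which the following hold.*

*(i) For each fixed $\lambda$,*

$$\limsup_{n\to\infty}\ \sup_{m\in\mathcal M,\,F\in\mathcal F}P\{|\hat h_t/h_t^*-1|>C\lambda^{\gamma+3/2}r_n\}\le2e^{-c\lambda}.$$

*(ii) If $\lambda\to\infty$, however slowly, with $\lambda\le\log n$, then uniformly over $\mathcal M$ and $\mathcal F$,*

$$(\hat h_t/h_t^*-1)/\hat e\xrightarrow{d}N(0,1),\qquad P\{\hat e\le C\lambda^{\gamma+1}r_n\}\to1 .$$

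*For every $\gamma>0$, both statements also hold when $\mathcal F$ is replaced by any single error law with a finite fourth moment and $r_n$ is replaced by $n^{-\gamma/(2\beta+1)}$.*

**Theorem 2.** *Let the infima below be over all selectors $\tilde h$, and let $c>0$ be sufficiently small.*

*(i) For every $F$ satisfying (3.1), even if $F$ is known,*

$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{m\in\mathcal M}P\{|\tilde h/h_t^*-1|\ge cn^{-\gamma\rho_1}\}\ge1/4 .$$

*(ii) If $2a+d>2$ and $A$ is sufficiently large, then, even if $\sigma^2$ is known,*

$$\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{m\in\mathcal M,\,F\in\mathcal F}P\{|\tilde h/h_t^*-1|\ge c(n\log^2n)^{-\gamma\rho_2}\}\ge1/4 .$$

Together the theorems identify $\gamma\rho$ as the minimax exponent, for large $A$, whenever $\gamma\rho<1/2$ and either $d\le1/\beta$ or $2a+d>2$. These conditions hold for all $0<\gamma\le1$, $1\le a<2$ and $0\le d\le1$. For $d<1/\beta$ the bounds agree up to a constant, with $\lambda$ fixed according to the confidence required. For $d>1/\beta$ the unknown error law costs a power of $n$. The exponent nevertheless always exceeds $\gamma/(2\beta+1)$.

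The last sentence of Theorem 1 shows that no rate is lost when $F$ lies outside these classes. With $\lambda$ growing slowly, normality then holds at a rate faster than any in the theorem of Eubank and Schucany (1990). The fourth moment serves only to make $\hat\sigma^2$ root-$n$ consistent, a property that their proof also uses.

**Proof of Theorem 1.** We need four lemmas. Throughout, $n$ is large, and $c$ and $C$ denote positive constants that may depend on $p,\gamma,t,L,a,d$ and $A$, but not on $n$ or $\lambda$.

**Lemma 1.** *Every rule $S$ is finite and continuous, and for all $y$ and all $r$ with $|r|_\beta<\infty$,*

$$|S(y+\mathbf r)-S(y)-r(0)|\le C|r|_\beta. \tag{3.3}$$

*Proof.* The rule $S_0$ reproduces polynomials of degree $\ell$ and has weights of order $1/N$, so Taylor's theorem gives (3.3) for it.

For (2.2), interpolating $y$ shows that $S(y)<\infty$. The expression in braces can be negative only if $|g|_\beta\le\|g\|$ and $\pi(y-\mathbf g)<\infty$. In that case (2.1) gives

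$$\|g\|\le\max_i|y_i|+2N^{3/4}+\kappa\|g\|/N .$$

Thus $\|g\|$ is bounded and $S(y)>-\infty$. Replacing $g$ by $g+r$ in (2.2) gives (3.3) with $C=1$. Continuity follows by taking $r$ to be the Lagrange interpolant of an increment of $y$. □

Let $\zeta_j$ be $Z_j$ computed from the errors instead of the responses. For a given pair, the $\zeta_j$ are independent copies of $\zeta=S(\epsilon_1,\dots,\epsilon_N)$. Applying Lemma 1 with $r(x)=m(x_j+bx)$ yields

$$|Z_j-m(x_j)-\zeta_j|\le Cb^\beta. \tag{3.4}$$

Let $U$ denote the difference of order $\ell+1$ of $\ell+2$ independent copies of $\zeta$.

**Lemma 2.** *There is an event $\Omega_n$, determined by $\epsilon_1,\dots,\epsilon_{i_0}$, whose probability tends to one uniformly over all error laws and on which every pair $(N,S)$ satisfies*

$$P\{|U|\le\hat s+C_1b^\beta\}\ge2/5,\qquad P\{|U|\ge\hat s-C_1b^\beta\}\ge2/5. \tag{3.5}$$

*Here $C_1$ is a constant, and the probabilities refer to $U$ with $\hat s$ held fixed.*

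*Proof.* Differences of $m$ of order $\ell+1$ and step $b$ are $O(b^\beta)$. So (3.4) gives $|R_j-U_j|\le C_1b^\beta$, where $U_1,\dots,U_M$ are independent copies of $U$.

Let $\Omega_n$ be the event that, for every pair, the empirical distribution function of the $|U_j|$ is uniformly within $1/10$ of the true one. For one pair this fails with probability at most $2e^{-M/50}$, by the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). A list is specified by $O(W_N)$ numbers, each having at most $3G^2$ possible values. Thus there are at most $\exp(CW_N\log^2n)$ rules for each $N$. Since $M\ge cW_N\log^3n$ and $W_N\ge1$, a union bound gives $P(\Omega_n)\to1$.

At least half of the $|R_j|$ are at most $\hat s$, and at least half are at least $\hat s$. This gives (3.5). □

The next lemma starts from a robust Hellinger test of the kind used by Le Cam (1973) and Birgé (2006). Smoothing makes the test valid simultaneously for all slowly varying shifts.

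**Lemma 3.** *There is an $\eta\in(0,1/2]$ with the following property. For $F\in\mathcal F$ and $0<|v|\le c$ there is a score $\psi_v$, of size at most $C|v|^{-d}$ and with parameters bounded by $Cv^{-2}$, such that for each run $B$, outside an event of probability $C/(|B||v|^a)$,*

$$\sum_{i\in B}\psi_v(\epsilon_i)\le-|B|/2,\qquad\sum_{i\in B}\psi_v(\epsilon_i+w_i)\ge|B|/2 .$$

*The second inequality holds simultaneously for all sequences $(w_i)$ in $I_v=[v-\eta|v|,v+\eta|v|]$ with $\sum|w_{i+1}-w_i|\le|v|$.*

*Proof.* Take the partition in (3.2) for $u=|v|$, translated by $v$ if $v<0$. Add the cut points $\pm v^{-2}$ and delete those beyond them. Refinement does not decrease the sum in (3.2), and by Chebyshev's inequality the deletion costs only $O(v^4)$.

On each cell $I$ put $\phi=\{F_v(I)-F(I)\}/\{F_v(I)+F(I)\}$, with $0/0=0$. Then $|\phi|\le1$ and

$$\Delta:=\int\phi\,d(F_v-F)=\int\phi^2\,d(F_v+F)\ge|v|^a/(2A).$$

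Suppose that $P'$ is $F$ or $F_v$ and that $\mathcal H(P,P')\le\sqrt\Delta/10$. The triangle and Cauchy–Schwarz inequalities give

$$\int\phi^2dP\le1.21\Delta,\qquad\Big|\int\phi\,d(P-P')\Big|\le0.21\Delta. \tag{3.6}$$

Let $\xi$ be independent of the errors with distribution function $\Lambda$, and let $\nu=1/(\eta|v|)$. Write $P_w$ for the law of $\epsilon_1+w+\xi/\nu$. By convexity and (3.1), both $\mathcal H^2(P_0,F)$ and $\mathcal H^2(P_w,F_v)$, $w\in I_v$, are at most $A(\eta|v|)^aE(1+|\xi|)^a$. Fix $\eta$ so small that this is at most $\Delta/100$. Set

$$\psi_v(z)=\frac4\Delta\Big\{E\phi(z+\xi/\nu)-\frac12\int\phi\,d(F+F_v)\Big\}.$$

This is a score of the stated size, with parameters as claimed. By (3.6),

$$E\psi_v(\epsilon_1)\le-1,\qquad E\psi_v(\epsilon_1+w)\ge1\quad(w\in I_v).$$

Since $|\Lambda''|\le\Lambda'$ and $|\Lambda'''|\le\Lambda'$, the $j$th derivative of $E\phi(z+\xi/\nu)$ is bounded by $\nu^jE|\phi(z+\xi/\nu)|$ for $j\le2$. So (3.6) also gives

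$$\operatorname{Var}\{v^j\psi_v^{(j)}(\epsilon_1+w)\}\le C|v|^{-a},\qquad j=0,1,2,\quad w\in I_v\cup\{0\}. \tag{3.7}$$

The first assertion now follows from Chebyshev's inequality.

For the second, take $B=\{1,\dots,n'\}$ and let $\Sigma_i(w)$ be the $i$th partial sum of the centered variables $\psi_v(\epsilon_j+w)$. Put

$$V=\max_{i\le n'}\sup_{w\in I_v}\{|\Sigma_i(w)|+|v\Sigma_i'(w)|\}.$$

Combine the inequality $\sup_I|f|\le|I|^{-1}\int_I|f|+\int_I|f'|$ with Doob's inequality and (3.7). This gives $EV^2\le Cn'|v|^{-a}$. Summation by parts gives

$$\Big|\sum_{i\le n'}\{\Sigma_i(w_i)-\Sigma_{i-1}(w_i)\}\Big|=\Big|\Sigma_{n'}(w_{n'})-\sum_{i<n'}\{\Sigma_i(w_{i+1})-\Sigma_i(w_i)\}\Big|\le2V .$$

Hence the second assertion holds when $V\le n'/4$, and Markov's inequality bounds the probability of the complement. □

**Lemma 4.** *Let $F\in\mathcal F$, $N^{1+d/a}\le n/\log^5n$ and $\delta=N^{-1/a}$. There is a rule for which*

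$$P\{|U|\le C\delta\}\ge3/4,\qquad P\{|U|\le c\delta\}\le1/4. \tag{3.8}$$

*Proof.* Let $\delta_1=C_2\delta$, with $C_2$ a large constant. Consider the levels $v=\pm\delta_1(1+\eta/2)^j$, $j\ge0$, for which $|v|\le N^{-1/5}$. Split $\{1,\dots,N\}$ into $\lceil8\kappa/\eta\rceil$ runs whose lengths differ by at most one. For every level and run, include a check with score $\psi_v$ and a price in $\mathcal G\cap[2|v|,3|v|]$.

The parameters of $\psi_v$ are bounded by a power of $n$, so rounding them to $\mathcal G$ changes $\psi_v$ uniformly by less than $1/4$. The total size is at most $CN^{d/a}\log n\le W_N$. We therefore have a list.

Consider the event that $\max_{j\le N}|\epsilon_1+\dots+\epsilon_j|\le N^{3/4}$ and that the conclusions of Lemma 3 hold for all these levels and runs. By Kolmogorov's inequality, its complement has probability at most

$$\sigma^2N^{-1/2}+C\sum_v(N|v|^a)^{-1}\le\sigma^2N^{-1/2}+CC_2^{-a}.$$

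This is below $1/(4(\ell+2))$ when $C_2$ is large. We claim that $-2\delta_1\le\zeta\le0$ on this event. The upper bound follows by taking $g=0$ in (2.2), since $\epsilon=(\epsilon_1,\dots,\epsilon_N)$ fails no check.

If the lower bound were false, some $g$ would satisfy

$$\|g\|>2\delta_1+|g|_\beta+\pi(\epsilon-\mathbf g). \tag{3.9}$$

Let $|g|$ attain its maximum at $x^*$, and let $B$ be the run containing the index $i$ for which $i/N$ is nearest to $x^*$. By (2.1), the numbers $w_i=-g(i/N)$, $i\in B$, lie within $\eta\|g\|/4$ of $-g(x^*)$, and their total variation is at most $\eta\|g\|/4$. Since $\pi(\epsilon-\mathbf g)<\infty$, we have $|\sum_Bw_i|\le4N^{3/4}$. Hence $\|g\|\le CN^{-1/4}\le N^{-1/5}$.

There is consequently a level $v$, with the sign of $-g(x^*)$, such that $|v|\le\|g\|<(1+\eta/2)|v|$. The $w_i$ lie in $I_v$ and have total variation at most $|v|$. Thus $\epsilon-\mathbf g$ fails the check for $v$ and $B$, and $\pi(\epsilon-\mathbf g)\ge2|v|>\|g\|$. This contradicts (3.9). The claim follows, and with it the first part of (3.8).

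For the second part, (3.3) shows that adding $u$ to every error adds $u$ to $\zeta$. Therefore, for every $y$,

$$P\{y-u<\zeta\le y\}=P\{\zeta\le y\}-P\{\zeta+u\le y\}\le\{NH(u)\}^{1/2}.$$

The right side is at most $1/4$ when $u$ is a small multiple of $\delta$. Since $U$ is a copy of $\zeta$ plus an independent variable, it obeys the same bound. □

We can now prove the theorem. We first bound the selected value of $\bar b$. For a small constant $c_*$, take

$$N=\Big\lfloor\min\big\{(n/\log^5n)^{a/(a+d)},\ (c_*n^\beta\lambda^{-\beta-3/2})^{a/(a\beta+1)}\big\}\Big\rfloor \tag{3.10}$$

and the rule of Lemma 4. Then $b^\beta\le c_*\lambda^{-\beta-3/2}\delta$. On $\Omega_n$, comparison of (3.5) with (3.8) gives $c\delta\le\hat s\le C\delta$, and $k\ge\lambda$ if $c_*$ is small enough. By (2.3),

$$\bar b^{2\beta+1}\asymp\hat s^2b/\lambda^2\asymp N^{1-2/a}/(n\lambda^2).$$

Substituting (3.10) shows that $\bar b=n^{-\rho+o(1)}$ and $\bar b^\gamma\le C\lambda^\gamma r_n$. Because $\gamma\rho<1/2$, this pair is admissible. So on $\Omega_n$ the selected pair also satisfies

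$$n^{-1/2}\le\bar b^\gamma\le C\lambda^\gamma r_n. \tag{3.11}$$

For an arbitrary fixed $F$, use $S_0$ and the second entry of (3.10) with $a=2$. The Lindeberg theorem shows that $\sqrt NU$ has a nondegenerate normal limit. Hence (3.8) holds with $\delta=N^{-1/2}$ and constants depending on $F$. The same argument then gives (3.11) with $r_n=n^{-\gamma/(2\beta+1)}$.

Now condition on $\epsilon_1,\dots,\epsilon_{i_0}$ in $\Omega_n$, which fixes the selected pair. Put

$$X_i=\hat\tau^{-1}\sum_rw_{ir}\{\zeta_{i+(2r+1)k}-\zeta_{i+2rk}\}.$$

These variables are independent and symmetric. By Taylor's theorem, (3.4) and (2.3),

$$|(T_i-\theta)/\hat\tau-X_i|\le C\bar b^\beta/\hat s\le C_3/(\lambda\sqrt k). \tag{3.12}$$

We have $\hat s\ge\lambda b^\beta$. The first part of (3.5) therefore implies that some interval of length $2(1+C_1)\hat s$ contains $\zeta$ with probability at least $2/5$. Consequently

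$$P\{|X_i|\le C\}\ge(2/5)^{2\ell}. \tag{3.13}$$

By symmetry and (3.13), for $0<y\le1$,

$$E\chi(X_i-y)=-\tfrac12E\{\chi(X_i+y)-\chi(X_i-y)\}\le-cy .$$

Let $\hat y=(\hat\theta-\theta)/\hat\tau$. If $\hat y>y+C_3/(\lambda\sqrt k)$, then (3.12) and the monotonicity of $\chi$ give $\sum\chi(X_i-y)>0$. Hoeffding's inequality, applied to each tail, yields

$$P\{|\hat y|>y+C_3/(\lambda\sqrt k)\}\le2e^{-cky^2},\qquad0<y\le1 . \tag{3.14}$$

Take $y=\sqrt{\lambda/k}$, and note that $\hat\tau/\sqrt k\asymp\lambda\bar b^\gamma$ by (2.3). We obtain

$$P\{|\hat\theta-\theta|>C\lambda^{3/2}\bar b^\gamma\}\le2e^{-c\lambda}. \tag{3.15}$$

Unconditionally, $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$ uniformly. Indeed, the summands of $\hat\sigma^2$ are 2-dependent with bounded variances, and the second differences of $m$ are $O(n^{-2})$. Also

$$\hat h_t/h_t^*=(\hat\sigma^2/\sigma^2)^{1/(2p+1)}\,|\hat\theta/\theta|^{-2/(2p+1)}. \tag{3.16}$$

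Part (i) follows from (3.11), (3.15) and (3.16).

For part (ii), condition as before, and note that eventually $\hat s\ge2C_1b^\beta$. Then (3.5) gives $P\{|U|\ge\hat s/2\}\ge2/5$. Now $U$ is a combination of $\ell+1$ first differences, with coefficients whose absolute values sum to $2^\ell$. Hence

$$P\{|\zeta_1-\zeta_0|\ge2^{-\ell-1}\hat s\}\ge2/\{5(\ell+1)\}.$$

The terms of $X_i$ are independent and symmetric, and the largest weight is of order $\bar b^{-p}$. It follows that $P\{|X_i|\ge c\}\ge1/\{5(\ell+1)\}$. Together with (3.13), this shows that $E\chi^2(X_i)$ and $E\chi'(X_i)$ are bounded away from zero.

Since $k\ge\lambda\to\infty$, (3.14) gives $\hat y=O_P(k^{-1/2})$. Expanding the estimating equation and using (3.12),

$$0=\sum\chi(X_i)-\hat y\sum\chi'(X_i)+O(\sqrt k/\lambda+k\hat y^2).$$

The remainder is $o_P(\sqrt k)$. The $\chi(X_i)$ are bounded, independent and centered, and $\max_i|\hat X_i-X_i|=o_P(1)$. The central limit theorem and the law of large numbers therefore give

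$$\hat y\sum\chi'(\hat X_i)\Big/\Big\{\sum\chi^2(\hat X_i)\Big\}^{1/2}\xrightarrow{d}N(0,1).$$

They also show that $\hat e\asymp\lambda\bar b^\gamma$ with probability tending to one. All these statements are uniform in the conditioning values, in $m$ and in $F$. By (3.11) we have $c\lambda n^{-1/2}\le\hat e\le C\lambda^{\gamma+1}r_n$, so the error in $\hat\sigma^2$ is $o_P(\hat e)$. Linearizing (3.16) completes the proof. □

**Proof of Theorem 2.** Let $\varphi_0$ be smooth and supported in $[-1,1]$, with supremum norm and Hölder seminorm at most one and with $\varphi_0^{(p)}(0)>0$. For $b\to0$ with $nb\ge1$, put

$$m_0(x)=(x-t)^p/p!,\qquad m_1(x)=m_0(x)+b^\beta\varphi_0((x-t)/b).$$

For large $n$ both functions belong to $\mathcal M$, and they remain there if a constant of size at most $b^\beta$ is subtracted from $m_1$. For a common error variance, the ratio of their optimal bandwidths differs from one by at least $cb^\gamma$.

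It therefore suffices to show that the two laws of the data, possibly averaged over error laws with a common variance, are within $1/2$ in total variation. Any selector then has relative error at least a constant times $b^\gamma$, with probability at least $1/4$, under one of the hypotheses.

For part (i), at most $3nb$ observations are shifted, each by at most $b^\beta$. The squared Hellinger distance is at most $3Anb^{a\beta+1}$, and we take $b=cn^{-\rho_1}$.

For part (ii) we average over error laws with random signs, a device familiar from Ritov and Bickel (1990). The following lemma reduces the problem to the prediction of one error from the others.

**Lemma 5.** *Let $(\epsilon_1,\dots,\epsilon_n)$ have an exchangeable density, and let $f(\cdot\mid\epsilon_2,\dots,\epsilon_n)$ be the conditional density of $\epsilon_1$. Suppose that its square root is almost surely absolutely continuous and that*

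$$\mathcal J=E\int\Big\{\frac{d}{dz}\sqrt{f(z\mid\epsilon_2,\dots,\epsilon_n)}\Big\}^2dz<\infty .$$

*If $\sum w_i=0$, then the squared Hellinger distance between the laws of $(\epsilon_i)$ and $(\epsilon_i+w_i)$ is at most $2\mathcal J\sum w_i^2$.*

*Proof.* Let $\Psi$ be the square root of the joint density. By Fubini's theorem and symmetry, each weak derivative $\partial_i\Psi$ exists and has squared $L_2$ norm $\mathcal J$. The inner products $\langle\partial_i\Psi,\partial_j\Psi\rangle$, $i\ne j$, have a common value $\mathcal J'$, and $|\mathcal J'|\le\mathcal J$. Since $\sum_{i\ne j}w_iw_j=-\sum w_i^2$,

$$\int\{\Psi(z-w)-\Psi(z)\}^2dz\le\int\Big(\sum w_i\partial_i\Psi\Big)^2=(\mathcal J-\mathcal J')\sum w_i^2 .\qquad\square$$

Let $f_0$ be a compactly supported, mean-zero density that has a smooth square root and is a positive constant on $[0,1]$. Let $\varphi\ne0$ be smooth, supported in $[0,1]$, bounded by one and orthogonal to $1$, $z$ and $z^2$. For $j\ge j_0$ put

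$$u_j=2^{-j},\qquad D_j=\lceil u_j^{-d}j^{-2}\rceil,\qquad\alpha_j^2=u_j^{a-1}/D_j .$$

The condition $2a+d>2$ implies $a+d>1$, so $\alpha_j\to0$. Also $\sum D_ju_j<\infty$. For large $j_0$, therefore, all $\alpha_j\le1/2$, and we can choose disjoint intervals $[z_{jl}-2u_j,z_{jl}+u_j]\subset[0,1]$, $1\le l\le D_j$. For $\mu_{jl}\in[-1,1]$ define

$$\varphi_{jl}(z)=\alpha_j\varphi((z-z_{jl})/u_j),\qquad f_\mu=f_0\Big(1+\sum_{j,l}\mu_{jl}\varphi_{jl}\Big).$$

Each $f_\mu$ is a density with the mean and variance of $f_0$. Moreover $\sqrt{f_\mu}=\sqrt{f_0}+\sum\Psi_{jl}$, where the $\Psi_{jl}$ are smooth, have disjoint supports and satisfy

$$\int\Psi_{jl}^2\le Cu_j^a/D_j,\qquad\int(\Psi_{jl}')^2\le C\mu_{jl}^2u_j^{a-2}/D_j. \tag{3.17}$$

We check that $f_\omega$ belongs to $\mathcal F$, for large $A$, for every array of signs $\omega_{jl}=\pm1$. Treating each level $j$ separately in (3.17) gives

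$$\sqrt{H(u)}\le C|u|+C\sum_ju_j^{a/2}\min(1,|u|/u_j)\le C|u|^{a/2}$$

for $|u|\le1$. Since $H\le2$, this proves (3.1).

For (3.2), let $u_j\le u<2u_j$, and choose an interval $I_0\subset[0,1]$ with $\int_{I_0}\varphi\ne0$. Put $I_l=z_{jl}+u_jI_0$. The density is unperturbed on $I_l-u\subset[z_{jl}-2u_j,z_{jl}]$, so

$$\{\sqrt{F(I_l)}-\sqrt{F_u(I_l)}\}^2\ge c\alpha_j^2u_j=cu_j^a/D_j .$$

The $I_l$ and the gaps between them form a partition into $2D_j+1$ intervals that satisfies (3.2).

Now let the signs be independent and uniform, and draw the errors independently from $f_\omega$. The errors are exchangeable. The conditional density of $\epsilon_1$ given the others is $f_\mu$, with $\mu_{jl}=E(\omega_{jl}\mid\epsilon_2,\dots,\epsilon_n)$.

Conditioning also on the other signs can only increase $E\mu_{jl}^2$. Given those signs, let $p_\pm$ be the joint densities of $\epsilon_2,\dots,\epsilon_n$ when $\omega_{jl}=\pm1$. The mean square of the conditional expectation of $\omega_{jl}$ is then

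$$\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le Cn\int\varphi_{jl}^2\le Cnj^2u_j^{a+d}.$$

Hence, by (3.17),

$$\mathcal J\le C+C\sum_ju_j^{a-2}\min(1,nj^2u_j^{a+d})\le C(n\log^2n)^{(2-a)/(a+d)}.$$

For the last step, split the sum at $u_j=(n\log^2n)^{-1/(a+d)}$ and use $a<2$ and $2a+d>2$. Since the bound is finite, the series for $\sqrt{f_\mu}$ converges almost surely in $L_2$ together with its derivative. Lemma 5 therefore applies.

Subtract a constant from $m_1$ so that the shifts $w_i=m_1(i/n)-m_0(i/n)$ sum to zero. Then $\sum w_i^2\le3nb^{2\beta+1}$. By Lemma 5, the squared Hellinger distance between the two averaged laws of the data is at most

$$Cb^{2\beta+1}(n\log^2n)^{(2+d)/(a+d)}.$$

Take $b=c(n\log^2n)^{-\rho_2}$, which satisfies $nb\ge1$ because $\rho_2<1$. This proves part (ii). □

We close the section by noting that the exponent can be approached without knowledge of $\gamma$. The argument is the comparison of intervals due to Lepski (1990).

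**Corollary.** *Let $0<\gamma'<\gamma''$ and $\varepsilon>0$. There is a selector, using none of $\gamma,L,a,d,A$, whose relative error is $O_P(n^{-\gamma\rho+\varepsilon})$ uniformly over $\mathcal M$ and $\mathcal F$ whenever $\gamma\in[\gamma',\gamma'']$ and $\gamma\rho<1/2$.*

*Proof.* Take a grid $\gamma'=\gamma_1<\dots<\gamma_J=\gamma''$ of mesh $\varepsilon/2$ or less, and let $\lambda=\lfloor\log n\rfloor$. For each $\gamma_j$ form the interval $\hat\theta\pm\lambda^2\bar b^{\gamma_j}$. Estimate $\theta$ by the midpoint of the intersection of the first $j$ intervals, for the largest $j$ that leaves it nonempty, and insert the result in (1.2).

If $\gamma_j\le\gamma$, then $m$ has smoothness $p+\gamma_j$ with a constant $CL$. By (3.15), all such intervals contain $\theta$ with probability tending to one. The error is then at most the length of the last of them. Now apply (3.11) and (3.16), noting that $\gamma\rho$ is increasing and 1-Lipschitz as a function of $\gamma$. □

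## 4. PERFORMANCE FOR PARTICULAR ERROR LAWS

To interpret $d$, it helps to replace (3.2) by a covering condition.

**Lemma 6.** *Let $F$ have density $f$ and satisfy (3.1). Suppose that for each small $u>0$ there is a set $E_u$, covered by $O(u^{-d})$ intervals of length $u$, with*

$$\int_{E_u}\{\sqrt{f(z)}-\sqrt{f(z-u)}\}^2dz\ge cu^a .$$

*Then (3.2) holds for a sufficiently large constant $A$.*

*Proof.* Divide the line into cells of length $u/J$, and let $\bar f$ be the average of $f$ over each cell. By convexity,

$$\int(\sqrt f-\sqrt{\bar f})^2\le\frac Ju\int_{-u/J}^{u/J}H(v)\,dv\le C(u/J)^a .$$

A shift by $u$ maps cells to cells. For a large fixed integer $J$, the triangle inequality shows that the $O(u^{-d})$ cells meeting $E_u$ contribute at least $cu^a/4$ to the sum in (3.2). Complete them to a partition. □

Thus $d$ bounds the dimension of the part of the line that carries the information about shifts. Here are three examples, each centered and with a finite fourth moment.

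1. Suppose $\sqrt f$ has bounded variation and at least one jump. Then $H(u)\le C|u|$, and an interval of length $u$ next to the jump serves as $E_u$. So $(a,d)=(1,0)$. The uniform and exponential laws are of this type.

2. For a gamma law with shape $a<2$, direct integration gives (3.1), and the interval of length $u$ at the endpoint serves as $E_u$. So $d=0$. In particular $\mathcal F(a,d,A)$ is nonempty for large $A$.

3. Any compactly supported density with $H(u)\asymp u^a$ has $d=1$, whatever its shape. The exponent is then $3\gamma/\{(a+1)(2\beta+1)\}$. By Theorem 2(ii), whose densities are of this type, it cannot be improved when $a>1/2$.

Table 1 gives the minimax exponents for a second order kernel and a Lipschitz second derivative. The classical exponent in this case is $1/7$.

**Table 1.** Minimax exponent $\gamma\rho$ for $p=2$ and $\gamma=1$

| | $F$ known, or $d\le1/3$ | $d=1/2$ | $d=1$ |
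|---|---|---|---|
| $a=1$ | 1/4 | 5/21 | 3/14 |
| $a=3/2$ | 2/11 | 5/28 | 6/35 |

## 5. CONCLUSIONS

We have determined the minimax exponent for estimating $h_t^*$ under a rough and unknown error law when $0<\gamma\le1$ and $1\le a<2$, and in the wider range described after Theorem 2. The exponent changes form at $d=1/(p+\gamma)$. One selector attains it on both sides of this threshold and can be studentized to have a normal limit.

Several questions remain. A logarithmic gap separates the bounds when $d\ge1/\beta$. When $d>1/\beta$ and $2a+d\le2$, which requires $a<1$, we have no matching lower bound. The target throughout is the asymptotic bandwidth (1.2) at a point where $m^{(p)}(t)\neq0$, and we make no claim about the exact finite-sample minimizer of the mean squared error. Finally, the selector searches a very large family of rules and relies on the error law being the same across the design. We have not studied it numerically, and a computationally feasible version would be of interest.

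## REFERENCES

Baraud, Y., Birgé, L. and Sart, M. (2017), "A New Method for Estimation and Model Selection: ρ-Estimation," *Inventiones Mathematicae*, 207, 425-517.

Birgé, L. (2006), "Model Selection via Testing: An Alternative to (Penalized) Maximum Likelihood Estimators," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 42, 273-325.

Brown, L. D., Cai, T. T. and Zhou, H. H. (2008), "Robust Nonparametric Estimation via Wavelet Median Regression," *The Annals of Statistics*, 36, 2055-2084.

Compton, S. and Schramm, T. (2026), "Algorithms for Adaptive and Heteroskedastic Linear Regression at the Computational Threshold," arXiv:2608.18402.

Compton, S. and Valiant, G. (2025), "Attainability of Two-Point Testing Rates for Finite-Sample Location Estimation," arXiv:2502.05730.

Eubank, R. L. and Schucany, W. R. (1990), "Adaptive Bandwidth Choice for Kernel Regression," Technical Report SMU/DS/TR/241, Southern Methodist University.

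Fan, J., Hall, P., Martin, M. A. and Patil, P. (1996), "On Local Smoothing of Nonparametric Curve Estimators," *Journal of the American Statistical Association*, 91, 258-266.

Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986), "Residual Variance and Residual Pattern in Nonlinear Regression," *Biometrika*, 73, 625-633.

Hall, P. (1993), "On Plug-in Rules for Local Smoothing of Density Estimators," *The Annals of Statistics*, 21, 694-710.

Hall, P. and Van Keilegom, I. (2009), "Nonparametric 'Regression' When Errors Are Positioned at End-Points," *Bernoulli*, 15, 614-633.

Hazelton, M. L. (1999), "An Optimal Local Bandwidth Selector for Kernel Density Estimation," *Journal of Statistical Planning and Inference*, 77, 37-50.

Jirak, M., Meister, A. and Reiss, M. (2014), "Adaptive Function Estimation in Nonparametric Regression with One-Sided Errors," *The Annals of Statistics*, 42, 1970-2002.

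Le Cam, L. (1973), "Convergence of Estimates Under Dimensionality Restrictions," *The Annals of Statistics*, 1, 38-53.

Lepski, O. V. (1990), "On a Problem of Adaptive Estimation in Gaussian White Noise," *Theory of Probability and Its Applications*, 35, 454-466.

Massart, P. (1990), "The Tight Constant in the Dvoretzky-Kiefer-Wolfowitz Inequality," *The Annals of Probability*, 18, 1269-1283.

McShane, E. J. (1934), "Extension of Range of Functions," *Bulletin of the American Mathematical Society*, 40, 837-842.

Ritov, Y. and Bickel, P. J. (1990), "Achieving Information Bounds in Non and Semiparametric Models," *The Annals of Statistics*, 18, 925-938.

Schucany, W. R. (1995), "Adaptive Bandwidth Choice for Kernel Regression," *Journal of the American Statistical Association*, 90, 535-540.

Stone, C. J. (1980), "Optimal Rates of Convergence for Nonparametric Estimators," *The Annals of Statistics*, 8, 1348-1360.

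Young, E. H., Shah, R. D. and Samworth, R. J. (2026), "Outrigger Local Polynomial Regression," arXiv:2603.11282.
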